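\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ave}{\mathbf{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\NDC}{\mathrm{NDC}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bs}{\bm{\beta}_{\star}}
\newcommand{\Js}{J_{\star}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bX}{\bm{X}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{\large Consistent model evaluation under a fixed contamination rate\\ in high-dimensional regression with arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
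Model evaluation criteria based on robust divergence measures are intended for contaminated data. However, the high-dimensional selection consistency proved for them by Kurata and Hirose concerns data without outliers, and it compares the true model with one competitor at a time. We show that these criteria can be inconsistent at any fixed positive contamination rate. We then replace their main term by one based on the total variation distance between contamination neighborhoods. For every design matrix, every rate $r<1/2$, and arbitrary outlier-generating distributions, the new criterion prefers the true model to all other subsets of the $P$ variables with probability at least $1-3/P$, under one explicit separation condition. For $s$ necessary variables, the admissible range becomes $s\log P=o(n)$. We also determine, including the constant, the smallest signal for which uniformly consistent selection is possible at a fixed rate $r$. This is done for normal designs with an arbitrary well-conditioned covariance matrix and for designs with independent bounded symmetric entries. The criterion attains this threshold without knowing the sparsity or the covariance matrix.
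\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression analysis is often carried out to learn which explanatory variables affect a response. The BIC \cite{schwarz} and its high-dimensional extension, the EBIC \cite{chenchen}, are standard tools for this purpose, but a few outlying responses can change the model that they select. To describe such data, let $\bX=(\bx_1,\ldots,\bx_n)^\top$ be a fixed $n\times P$ design matrix, and let the responses be independent with
\begin{equation}
Y_i\sim(1-r)\,\N(\bx_i^\top\bs,\sigma^2)+r\,\Xi_i\qquad(i=1,\ldots,n).\label{eq:model}
\end{equation}
Here $r\in[0,1/2)$ is the contamination rate. The outlier-generating distributions $\bm\Xi=(\Xi_1,\ldots,\Xi_n)$ are arbitrary, and may depend on $\bX$ and $\bs$. We wish to find the support $\Js$ of $\bs$, whose size $s$ is unknown.

Kurata and Hirose \cite{kh} proposed two criteria for this problem, the E-DBBC and the GE-DBBC, by combining the EBIC with robust divergence measures such as the BHHJ divergence \cite{bhhj}. Their Theorem~2 assumes $P\propto\exp(n^l)$ with $0<l<1$, non-zero coefficients of constant order, and candidate models of size at most
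\begin{equation}
S=o\bigl(n^{\min\{l/2,\,(1-l)/2\}}\bigr).\label{eq:khrange}
\end{equation}
Under regularity conditions, it states that each incorrect candidate loses to the true model with probability tending to one. Two questions remain.

The first concerns the outliers. The theorem is proved for $r=0$, and Eq.~\eqref{eq:model} enters \cite{kh} only through an expansion of the criterion around $r=0$. Without outliers, selection under dependent designs is well understood \cite{gaoaragam,guo}. With outliers, oracle properties are known when the estimating equation remains unbiased \cite{loh}, and a median-of-means selector is available for random designs with a small number of outliers \cite{ndaoud}. For normal designs and small $r$, one can also threshold an estimator whose $L^2$-error is of order $\sigma(\sqrt{s\log P/n}+r)$, possibly up to logarithms \cite{dalalyan,gao,shen}. The coefficients must then exceed this error. Our first aim is (i) to obtain consistency under Eq.~\eqref{eq:model} for any design and any $r<1/2$, against all competitors simultaneously.

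The second concerns how weak a necessary variable may be. The closest work is that of Diakonikolas, Gao, Kane, Pensia, and Xie \cite{dgkpx}. They discovered that observations with large $|\bx_i^\top\bu|$ remain informative about the direction $\bu$ when only the responses are contaminated. For a random standard normal design, with $\sqrt{P/n}+r$ sufficiently small, they obtained the minimax $L^2$-rate
\[
\sigma\left\{\sqrt{P/n}+r\big/\sqrt{\log(e+nr^2/P)}\right\}.
\]
This result concerns estimation with $P<n$, and it leaves the constant undetermined. Our second aim is (ii) to find the exact signal threshold for selection when $P\gg n$ and the explanatory variables are dependent.

In this paper, we achieve both aims with one criterion. It retains the additional term of the E-DBBC and has a new main term. Theorem~\ref{thm:main} is a finite-sample consistency theorem for an arbitrary design. For bounded designs in the range \eqref{eq:khrange}, it permits coefficients of the optimal order $\sigma(\sqrt{\log P/n}+r)$. For coefficients of constant order, it extends that range to $s\log P=o(n)$. Theorem~\ref{thm:exact} shows that, for a typical design with $\N(\bm0,\bm\Sigma)$ rows and at most $S$ necessary variables, the threshold is
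\begin{equation}
b_\star=\frac{2\sigma\,\Phi^{-1}\bigl(1/\{2(1-r)\}\bigr)}{\Lambda_S\sqrt{2\log\{n/(S\log P)\}}}.\label{eq:bstar}
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $\Lambda_S$ is the smallest conditional standard deviation of one explanatory variable given $S-1$ others.

The construction uses several earlier ideas. Tests between contamination neighborhoods go back to Huber \cite{huber}. Penalized model choice by pairwise tests was developed by Birg\'e \cite{birge}. The minimax form of our main term follows the $\rho$-estimators of \cite{bbs} and their total variation counterparts \cite{baraud}, which were designed to control estimation risk. We add weights that discount what the outliers can imitate, a calibration that gives exact selection, and matching impossibility results.

Section~\ref{sec:div} introduces the divergence. Section~\ref{sec:crit} defines the criterion and states its properties. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the limitations. The Appendix contains the regularity conditions and all proofs.

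\section{A divergence between contamination neighborhoods}
\label{sec:div}

Throughout, $n,P\ge2$. We identify a model with a subset $J\subset\{1,\ldots,P\}$, and write $\R^J$ for the vectors in $\R^P$ that vanish outside $J$. We denote the number of non-zero elements of $\bu$ by $\|\bu\|_0$ and the $j$th coordinate vector by $\be_j$. We put $z_+=\max\{z,0\}$ and $\sign(0)=0$.

The total variation distance between $\N(0,\sigma^2)$ and $\N(t,\sigma^2)$ is $\tau(t)=2\Phi(|t|/(2\sigma))-1$. If both distributions are contaminated at rate $r$, the smallest possible distance is
\begin{equation}
\omega(t)=\{(1-r)\tau(t)-r\}_+ .\label{eq:omega}
\end{equation}
This function vanishes exactly when $|t|\le\sigma d_r$, where
\[
d_r=2\,\Phi^{-1}\Bigl(\frac1{2(1-r)}\Bigr).
\]
Beyond that point it increases strictly in $|t|$, with limit $1-2r$. We define the \emph{neighborhood divergence} of a difference $\bu$ of coefficient vectors, and the \emph{separation} of a model $J$, by
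\[
D(\bu)=\sum_{i=1}^n\omega(\bx_i^\top\bu)^2,\qquad
\Delta(J)=\inf_{\bb\in\R^J}D(\bb-\bs).
\]
The next proposition shows that $D$ limits every selection method, whatever the design. The case $D=0$ is the two-point argument of \cite{cgr}.

\begin{proposition}
\label{prop:two}
Let $0<r<1/2$, and let $\bb,\bb'$ have different supports. There exist $\bm\Xi,\bm\Xi'$ such that every selector $\hat J$ satisfies
\[
\prob_{\bb,\bm\Xi}(\hat J\ne\supp\bb)+\prob_{\bb',\bm\Xi'}(\hat J\ne\supp\bb')\ge\frac12\exp\Bigl\{-\frac2rD(\bb-\bb')\Bigr\}.
\]
If $D(\bb-\bb')=0$, the two distributions of the responses coincide.
\end{proposition}

For $r\ge1/2$, any two coefficient vectors can generate the same mixture, so the restriction $r<1/2$ cannot be removed.

\section{A model evaluation criterion with selection consistency under contamination}
\label{sec:crit}

To compare two coefficient vectors, let each observation vote for the nearer fitted value, with a weight given by Eq.~\eqref{eq:omega}:
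\[
T(\bb,\bb')=\sum_{i=1}^n\omega\bigl(\bx_i^\top(\bb'-\bb)\bigr)\,
\sign\bigl(|Y_i-\bx_i^\top\bb|-|Y_i-\bx_i^\top\bb'|\bigr).
\]
A positive value favors $\bb'$, and $T(\bb,\bb')=-T(\bb',\bb)$. Put $\kappa=\log(4n^2)$ and $L=\log P+\kappa$. We measure the lack of fit of a model by
\begin{equation}
H(J)=\Bigl[\,\inf_{\bb\in\R^J}\sup_{\bb'\in\R^P}
\bigl\{T(\bb,\bb')-L\,|\supp\bb'\setminus J|\bigr\}-\kappa|J|-L\Bigr]_+ .\label{eq:H}
\end{equation}
For any $\gamma\in[0,1]$, the \emph{neighborhood divergence criterion} is
\[
\NDC(J)=2H(J)+|J|\log n+2(1-\gamma)|J|\log P,
\]
and we select a minimizer. The last two terms are those of the E-DBBC.

In Eq.~\eqref{eq:H}, a challenger $\bb'$ pays only for variables outside $J$. The positive part makes the main term of the true model exactly zero with high probability, so that a larger model has nothing to gain. No bound on the size of the candidate models is imposed.

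\subsection{Model selection consistency for an arbitrary design}

The following theorem achieves aim (i).

\begin{theorem}
\label{thm:main}
Let $\bX$ be any design matrix and let $0\le r<1/2$. Suppose that
\begin{equation}
\Delta(J)>8\,|\Js\setminus J|\,L+4s\kappa
\quad\text{for every }J\ne\Js\text{ with }|J|\le s.\label{eq:sep}
\end{equation}
Then, for arbitrary $\bm\Xi$ in Eq.~\eqref{eq:model},
\[
\prob\Bigl\{\NDC(J)>\NDC(\Js)\ \text{ for all }J\subset\{1,\ldots,P\},\ J\ne\Js\Bigr\}\ge1-\frac3P .
\]
\end{theorem}

The proof applies unchanged if the $r$ and $\sigma$ used in $\omega$ are only upper bounds of the true values. It also applies if $J$ is restricted to a data-dependent list of models, and $\bb'$ to vectors supported in those models, on the event that the list contains $\Js$. Thus the NDC can be used to select a regularization parameter.

We next specialize the theorem to the setting of \cite{kh}. In Assumption~\ref{as:fixed} of the Appendix, (D-1) asks for a bounded design with sparse eigenvalues bounded below. Condition (D-2) asks that under-specified models be at BHHJ divergence of order $n$ from the truth.

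\begin{corollary}
\label{cor:kh}
In each of the following cases, the conclusion of Theorem~\ref{thm:main} holds for all sufficiently large $n$.
\begin{description}
\item[(a)] Condition (D-1) holds, $s\log n=o(\log P)$, $s^2\log P=o(n)$, $0\le r\le\bar r$ for a constant $\bar r\in(0,1/2)$, and
\[
\min_{j\in\Js}|\beta_j^\star|\ge C\sigma\Bigl(\sqrt{\frac{\log P}n}+r\Bigr),
\]
where $C$ depends only on $\bar r$ and the eigenvalue bound in (D-1).
\item[(b)] Condition (D-2) holds, $s\log(nP)=o(n)$, and $0\le r\le r_0$, where $r_0>0$ depends only on $\sigma$ and the constants in (D-2).
\end{description}
\end{corollary}

When $P\propto\exp(n^l)$, Eq.~\eqref{eq:khrange} implies the growth conditions in (a), while (b) allows $s=o(n^{1-l})$. Both terms of the signal condition in (a) are needed for uniform consistency on every design with $\max_{i,j}|x_{i,j}|\le K$. Indeed, Proposition~\ref{prop:two} makes $\bm0$ and $b\be_1$ indistinguishable when $b\le\sigma d_r/K$, and $d_r\ge\sqrt{2\pi}\,r$. The other term follows from Fano's inequality for $b\be_1,\ldots,b\be_P$, whose uncontaminated distributions have pairwise KL divergences at most $2nK^2b^2/\sigma^2$.

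Let us also examine the two terms in Eq.~\eqref{eq:sep} for fixed $r>0$. By Proposition~\ref{prop:two}, an error probability $O(1/P)$ at two vectors with different supports requires their divergence to be at least of order $\log P$. The term $s\kappa$ has no counterpart in the theory of least squares without outliers \cite{guo}. Under contamination, however, it cannot be replaced by $o(s)$, for any method.

\begin{proposition}
\label{prop:s}
Fix $0<r<1/2$. There is a constant $c>0$ with the following property. For all sufficiently large $S$ and every $P\ge S$, there exist a design with $n\le2S^2$ and a set $\mathcal B$ of vectors with $S-1$ or $S$ non-zero elements, such that:
\begin{description}
\item[(a)] every $\bs\in\mathcal B$ satisfies $\Delta(J)\ge cS\,|\Js\setminus J|$ for all $J$;
\item[(b)] every selector errs with probability at least $1/3$ for some $\bs\in\mathcal B$ and some $\bm\Xi$.
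\end{description}
\end{proposition}

When $\log P=o(S)$, the separation in (a) exceeds the first term of Eq.~\eqref{eq:sep} by a diverging factor.

\subsection{On the exact threshold of the signal strength}

We turn to aim (ii). Let $\mathcal B(S,b)$ be the set of vectors with at most $S$ non-zero elements, each of absolute value at least $b$. For a given design, put
\[
\mathcal R_{\bX}(\hat J;b)=\sup_{\bs\in\mathcal B(S,b)}\ \sup_{\bm\Xi}\ \prob_{\bs,\bm\Xi}(\hat J\ne\Js).
\]
We consider a design that is drawn once and then held fixed. Assumption~\ref{as:random} describes two cases, both with $S\log P=o(n)$.

In case (G), the rows follow $\N(\bm0,\bm\Sigma)$. We put $\|\bu\|_{\Sigma}=(\bu^\top\bm\Sigma\bu)^{1/2}$ and
\[
\Lambda_k=\min\{\|\bu\|_\Sigma:\ \|\bu\|_0\le k,\ \|\bu\|_\infty\ge1\},
\]
and define $b_\star$ by Eq.~\eqref{eq:bstar}. In case (B), the entries are independent and symmetric with essential supremum $K$, and we put $b_\star=\sigma d_r/K$.

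\begin{theorem}
\label{thm:exact}
Fix $r\in(0,1/2)$ and $\eta\in(0,1)$. Under Assumption~\ref{as:random}, with probability tending to one, the design $\bX$ has both of the following properties.
\begin{description}
\item[(a)] If $b\ge(1+\eta)b_\star$, the minimizer $\hat J$ of the NDC satisfies $\mathcal R_{\bX}(\hat J;b)\le3/P$.
\item[(b)] If $b\le(1-\eta)b_\star$, every selector $\hat J$ satisfies $\mathcal R_{\bX}(\hat J;b)\ge1/2$.
\end{description}
\end{theorem}

The NDC uses none of $S$, $b$, and $\bm\Sigma$, whereas the selectors in (b) may use all of them. In case (G), the largest element of a typical column suggests the factor $\sqrt{2\log n}$ in Eq.~\eqref{eq:bstar}. The correct factor is smaller, because small coefficients on $o(S)$ other variables can cancel roughly the $S\log P$ largest elements. Lemma~\ref{lem:flat} makes this precise.

\subsection{On the difference from the DBBC-type criteria}

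We finally show why the main term had to be changed. For the BHHJ divergence with fixed $\alpha>0$, the loss is $\rho(z)=c_1-c_2\exp\{-\alpha z^2/(2\sigma^2)\}$, with constants $c_1$ and $c_2>0$. Put $\ell(\bb)=\sum_i\rho(Y_i-\bx_i^\top\bb)$. The corresponding criteria of \cite{kh} have the form
\[
\mathcal C(J)=2\ell(\hat\bb(J))+A(J),
\]
where $\hat\bb(J)$ minimizes $\ell+\mathrm{pen}$ over $\R^J$, and $\mathrm{pen}$ is an $L^1$-penalty with non-negative weights.

\begin{proposition}
\label{prop:fail}
Fix $r\in(0,1/2)$. Suppose Assumption~\ref{as:random}, in case (B) or in case (G) with $\bm\Sigma=\bm I$. Let $\bs$ be non-random with $s\le S$. Take $j\notin\Js$, and put $J^+=\Js\cup\{j\}$ and
\[
\Xi_i=\N\bigl(\bx_i^\top\bs+\sigma\sign(x_{i,j}),\,\sigma^2\bigr).
\]
If $\mathrm{pen}(\bs)$, $\mathrm{pen}(\be_j)$, and $A(J^+)-A(\Js)$ are $o_P(n)$, then $\mathcal C(J^+)<\mathcal C(\Js)$ with probability tending to one, jointly over the design and responses.
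\end{proposition}

The condition on $A$ holds for the DBBC and E-DBBC. It holds for the GE-DBBC whenever its log-prior and log-determinant terms are $o_P(n)$. A bounded loss limits the effect of each outlier, but $rn$ outliers aligned with one column still produce a gain of order $n$.

\section{Examples}
\label{sec:ex}

For the rates $r=0.01$, $0.05$, and $0.10$ used in the simulations of \cite{kh}, $d_r$ is approximately $0.025$, $0.132$, and $0.279$. For a design of independent random signs, these numbers multiplied by $\sigma$ are the thresholds, throughout the range $S\log P=o(n)$.

Next, consider a normal design with $\Sigma_{jk}=\varrho^{|j-k|}$ for a fixed $|\varrho|<1$. The precision matrix is tridiagonal, so $\Lambda_S^2=(1-\varrho^2)/(1+\varrho^2)$ for $S\ge3$. If $\log P\asymp n^l$ and $S\asymp n^a$, with $a,l>0$ and $a+l<1$, then
\[
b_\star\sim\sqrt{\frac{1+\varrho^2}{1-\varrho^2}}\;\frac{\sigma d_r}{\sqrt{2(1-l-a)\log n}} .
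\]
Hence coefficients tending to zero can be selected consistently even when $49\%$ of the responses are outliers.

\section{Discussion}
\label{sec:disc}

We have proved selection consistency in the contaminated model itself, for any design satisfying Eq.~\eqref{eq:sep} and over all subsets of the variables. For two broad families of designs, the criterion succeeds as soon as the signal exceeds, by any fixed factor larger than one, the level below which the support is not identifiable.

There are three limitations. First, Eq.~\eqref{eq:H} is a non-convex minimax problem, and we do not provide a polynomial-time algorithm. Second, the NDC needs upper bounds of $r$ and $\sigma$, and the threshold it attains is the one corresponding to those bounds. Third, Theorem~\ref{thm:exact}(b) takes the worst coefficient vector for the given design. If $\bs$ must be chosen independently of a random design, (a) remains valid, but we do not claim that its constant is optimal.

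\appendix

\section{On the regularity conditions}

Theorem~\ref{thm:main} needs no condition other than Eq.~\eqref{eq:sep}. Corollary~\ref{cor:kh} uses one of the following two conditions.

\begin{assumption}
\label{as:fixed}
The constants below are positive and, like $\sigma$, do not depend on $n$.
\begin{description}
\item[(D-1)] $\max_{i,j}|x_{i,j}|\le K$, and $\|\bX\bu\|_2^2\ge\mu n\|\bu\|_2^2$ whenever $\|\bu\|_0\le2s$.
\item[(D-2)] For some $\alpha>0$, $\sum_iD_i^{\mathrm{BHHJ}}(\bb)\ge c_0n$ for all $\bb\in\R^J$ and all $J\ne\Js$ with $|J|\le s$. Here
\[
D_i^{\mathrm{BHHJ}}(\bb)=C_\alpha\Bigl[1-\exp\Bigl\{-\frac{\alpha\{\bx_i^\top(\bb-\bs)\}^2}{2(1+\alpha)\sigma^2}\Bigr\}\Bigr],\qquad
C_\alpha=\frac{\sqrt{1+\alpha}}{\alpha(2\pi\sigma^2)^{\alpha/2}},
\]
is the BHHJ divergence between $\N(\bx_i^\top\bs,\sigma^2)$ and $\N(\bx_i^\top\bb,\sigma^2)$.
\end{description}
\end{assumption}

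Condition (D-1) consists of the boundedness in (A-3) of \cite{kh} and the counterpart of their (C-1) for models of size $2s$. Condition (D-2) is the population form of the gap of order $n$ that they obtain from (C-3). We need no initial estimator and no incoherence condition.

\begin{assumption}
\label{as:random}
For a constant $l<1$, we have $n^2\le P\le\exp(n^l)$, $S\to\infty$, and $p_n:=S\log P/n\to0$. Moreover, one of the following holds.
\begin{description}
\item[(G)] The rows of $\bX$ are independent $\N(\bm0,\bm\Sigma)$ vectors. The eigenvalues of $\bm\Sigma=\bm\Sigma_n$ lie in $[\mu,1/\mu]$ for a constant $\mu>0$.
\item[(B)] The entries of $\bX$ are independent copies of a fixed symmetric random variable $x$ with $K=\operatorname{ess\,sup}|x|\in(0,\infty)$.
\end{description}
\end{assumption}

\section{Proofs of theorems}

\subsection{Preliminaries}

A disc is contained in its circumscribed square. Applying this to a bivariate standard normal vector, with radius $|t|/(2\sigma)$, and then using concavity, we obtain
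\begin{equation}
\tau(t)^2\ge1-\exp\Bigl(-\frac{t^2}{8\sigma^2}\Bigr)\ge\frac19\min\Bigl\{1,\frac{t^2}{\sigma^2}\Bigr\}.\label{eq:tau}
\end{equation}
We also use the following standard count.

\begin{lemma}
\label{lem:count}
A collection of $m$ affine functions on $\R^d$ generates at most $(2m+1)^d$ sign vectors in $\{-1,0,1\}^m$.
\end{lemma}

\begin{proof}
The claim is clear if $m=0$ or $d=0$. The sets on which the first $m-1$ signs are constant are convex. A non-constant $m$th function splits such a set only if its zero hyperplane meets the set, and then into at most three parts. By induction, the count is at most $(2m-1)^d+2(2m-1)^{d-1}\le(2m+1)^d$.
\end{proof}

Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$. Let a class of sets pick out at most $\Pi$ subsets from any $2n$ points. For $nz^2>2$, the Vapnik--Chervonenkis inequality \cite{vc} and its relative form \cite{ast} state that
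\begin{align}
\prob\Bigl\{\sup_F|Q(F)-Q_n(F)|>z\Bigr\}&\le4\Pi\,e^{-nz^2/8},\label{eq:vc1}\\
\prob\Bigl\{\sup_F\frac{Q(F)-Q_n(F)}{\sqrt{Q(F)}}>z\Bigr\}&\le4\Pi\,e^{-nz^2/4},\label{eq:vc2}
\end{align}
where $F$ ranges over the class.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:kh}}

\begin{lemma}
\label{lem:unif}
With probability at least $1-3/P$, all $\bb\in\R^P$ satisfy
\begin{equation}
T(\bs,\bb)+\tfrac12D(\bb-\bs)\le s\kappa+\bigl(1+|\supp\bb\setminus\Js|\bigr)L.\label{eq:unif}
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon_i=Y_i-\bx_i^\top\bs$. For $\bu=\bb-\bs$, write $t_i=\bx_i^\top\bu$ and $\varsigma_i=\sign(t_i)$. Since $\epsilon_i^2-(\epsilon_i-t_i)^2=t_i(2\epsilon_i-t_i)$,
\[
T(\bs,\bb)=\sum_i\omega(t_i)\sign(\varsigma_i\epsilon_i-|t_i|/2).
\]
For a fixed $\varsigma=\pm1$ and $z>\sigma d_r$, Eq.~\eqref{eq:model} gives
\begin{equation}
\ave\sign(\varsigma\epsilon_i-z/2)\le-(1-r)\tau(z)+r=-\omega(z).\label{eq:mean}
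\end{equation}
Apart from independence, this is the only property of the responses that we use.

For each integer $h$ with $1\le h<n(1-2r)$, let $z_h>0$ solve $\omega(z_h)=h/n$. Put $h_i=\lfloor n\omega(t_i)\rfloor$ and
\[
W(\bu)=\sum_{i:\,h_i\ge1}\Bigl\{\frac{h_i}n\sign\Bigl(\varsigma_i\epsilon_i-\frac{z_{h_i}}2\Bigr)+\frac{h_i^2}{2n^2}\Bigr\}.
\]
We have $0\le\omega(t_i)-h_i/n<1/n$ and $\omega\le1$. Also, $|t_i|\ge z_{h_i}$ when $h_i\ge1$. Comparing the sums term by term, we obtain
\begin{equation}
T(\bs,\bb)+\tfrac12D(\bu)\le W(\bu)+2.\label{eq:bracket}
\end{equation}
Hoeffding's lemma gives $\ave e^{w\xi}\le\exp(w\ave\xi+w^2/2)$ for a random variable $\xi\in[-1,1]$. Together with Eq.~\eqref{eq:mean}, this shows $\ave e^{W(\bu)}\le1$ for each fixed $\bu$.

The variable $W(\bu)$ depends on $\bu$ only through $(\varsigma_ih_i)_i$. This vector is determined by the signs of the affine functions $\bx_i^\top\bu\pm z_h$, of which there are at most $2n(n-1)$. Fix a set $E$ disjoint from $\Js$. By Lemma~\ref{lem:count}, as $\bu$ ranges over $\R^{\Js\cup E}$, there are at most $(4n^2)^{s+|E|}=e^{\kappa(s+|E|)}$ distinct variables $W(\bu)$. Markov's inequality yields
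\[
\prob\Bigl\{\max_{\bu\in\R^{\Js\cup E}}W(\bu)>\kappa(s+|E|)+(|E|+1)\log P\Bigr\}\le P^{-|E|-1}.
\]
The sum of these bounds over $E$ is at most $P^{-1}(1+1/P)^P\le3/P$. Outside the exceptional events, take $E=\supp\bb\setminus\Js$, and use Eq.~\eqref{eq:bracket} and $2\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:unif}. Choosing $\bb=\bs$ in Eq.~\eqref{eq:H} shows that $H(\Js)=0$. The additional term per variable, $a_n=\log n+2(1-\gamma)\log P$, satisfies $0<a_n\le2L$.

\medskip\noindent\emph{(Models with more than $s$ variables.)}
Since $H\ge0$, we have $\NDC(J)\ge a_n|J|>a_ns=\NDC(\Js)$.

\medskip\noindent\emph{(Incorrect models with at most $s$ variables.)}
Put $k=|\Js\setminus J|\ge1$ and $k'=|J\setminus\Js|\le k$. By antisymmetry and Eq.~\eqref{eq:unif}, every $\bb\in\R^J$ satisfies
\[
T(\bb,\bs)\ge\tfrac12\Delta(J)-s\kappa-(1+k')L.
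\]
Choosing $\bb'=\bs$ in Eq.~\eqref{eq:H}, we get
\[
H(J)\ge\tfrac12\Delta(J)-2s\kappa-(k+k'+2)L.
\]
As $s-|J|=k-k'$, it follows that
\[
\NDC(J)-\NDC(\Js)\ge2H(J)-2(k-k')L\ge\Delta(J)-4s\kappa-4(k+1)L.
\]
This is positive by Eq.~\eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kh}]
Let $J\ne\Js$ with $|J|\le s$, and let $\bb\in\R^J$. Put $\bu=\bb-\bs$, $t_i=\bx_i^\top\bu$, and $k=|\Js\setminus J|$.

(a) Let $b=\min_{j\in\Js}|\beta^\star_j|$. Then $\|\bu\|_2^2\ge kb^2$ and $\|\bu\|_0\le2s$. Define $C_1$ by $\tau(C_1\sigma\bar r)=2\bar r$. Since $\tau$ is concave on $[0,\infty)$, the inequality $|t|\ge C_1\sigma r$ implies $\tau(t)\ge2r$, and hence $\omega(t)\ge(1/2-\bar r)\tau(t)$.

Let $I=\{i:t_i^2\ge\mu\|\bu\|_2^2/2\}$. If $C\ge C_1\sqrt{2/\mu}$, the preceding inequality applies to all $i\in I$. By (D-1), we have $\sum_{i\in I}t_i^2\ge\mu n\|\bu\|_2^2/2$ and $t_i^2\le2sK^2\|\bu\|_2^2$. Thus Eq.~\eqref{eq:tau} gives
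\begin{align*}
D(\bu)&\ge\frac{(1/2-\bar r)^2}9\sum_{i\in I}t_i^2\,\min\Bigl\{\frac1{\sigma^2},\frac1{2sK^2\|\bu\|_2^2}\Bigr\}\\
&\ge\frac{(1/2-\bar r)^2\mu}{18}\min\Bigl\{\frac{nkb^2}{\sigma^2},\frac n{2sK^2}\Bigr\}.
\end{align*}
For large $n$, the right-hand side of Eq.~\eqref{eq:sep} is at most $9k\log P$. The first entry of the last minimum is at least $C^2k\log P$, and the second is of larger order than $s\log P$. Hence Eq.~\eqref{eq:sep} holds if $C$ is large enough.

(b) By $1-e^{-4z}\le4(1-e^{-z})$ and Eq.~\eqref{eq:tau}, we have $D_i^{\mathrm{BHHJ}}(\bb)\le4C_\alpha\tau(t_i)^2$. Since $\tau\le\omega+2r$, Minkowski's inequality gives
\[
\sqrt{D(\bu)/n}\ge\tfrac12\sqrt{c_0/C_\alpha}-2r.
\]
With $r_0=\frac18\sqrt{c_0/C_\alpha}$, we obtain $\Delta(J)\ge c_0n/(16C_\alpha)$. The right-hand side of Eq.~\eqref{eq:sep} is at most $12sL=o(n)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:two} and \ref{prop:s}}

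\begin{proof}[Proof of Proposition~\ref{prop:two}]
Consider one observation. Let $f,f'$ be its two normal densities, whose means differ by $t$, and abbreviate $\tau=\tau(t)$ and $\omega=\omega(t)$. If $\omega=0$, the density
\[
\psi=\psi'=(1-r)\max\{f,f'\}+\{r-(1-r)\tau\}f
\]
dominates both $(1-r)f$ and $(1-r)f'$, so it belongs to both neighborhoods. This proves the last assertion.

If $\omega>0$, put
\[
\psi=(1-r)f+\frac r\tau(f'-f)_+,\qquad\psi'=(1-r)f'+\frac r\tau(f-f')_+ .
\]
Then $\psi-\psi'=(\omega/\tau)(f-f')$, so their total variation distance is $\omega$. No pair in the two neighborhoods is closer, as one sees from the set $\{f>f'\}$. This justifies Eq.~\eqref{eq:omega}.

Since $\frac12\int(\sqrt f-\sqrt{f'})^2=1-e^{-t^2/(8\sigma^2)}\le\tau^2$,
\[
1-\int\sqrt{\psi\psi'}=\frac12\int\frac{(\psi-\psi')^2}{(\sqrt\psi+\sqrt{\psi'})^2}
\le\frac{\omega^2}{2(1-r)\tau^2}\int(\sqrt f-\sqrt{f'})^2\le\frac{\omega^2}{1-r}.
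\]
The number $y=\omega^2/(1-r)$ is at most $1-2r$. Hence $-\log(1-y)\le y/(2r)\le\omega^2/r$. The Hellinger affinity of the two product distributions is therefore at least $\exp\{-D(\bb-\bb')/r\}$. By Le Cam's inequality, the sum of the error probabilities of any test is at least half the squared affinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:s}]
Columns beyond the $S$th are set to zero and play no role. Fix $t_0>\sigma d_r$, and put $N=\lfloor(1+r)(S-1)\rfloor$. Take an $N\times S$ matrix $(\bm W,\bm w)$, with last column $\bm w$, whose square submatrices are all non-singular. A Cauchy matrix is an example. Multiply it by a large constant, so that every $S\times S$ submatrix $\bm G$ satisfies $\|\bm G\bu\|_\infty\ge t_0\|\bu\|_\infty$ for all $\bu$. Then, for every $\bv\in\R^{S-1}$, at least $N-S+1$ elements of $\bm W\bv+\bm w$ have absolute value at least $t_0$.

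For each $j<S$, append $S$ copies of the row $\delta\be_j^\top$, where $\delta>0$ is chosen below. The number of rows is at most $2S^2$. Let
\[
\mathcal B=\bigl\{(\bv^\top,\theta)^\top:\ \min\nolimits_jv_j\ge t_0/\delta,\ \theta\in\{0,1\}\bigr\}.
\]
Omitting a variable $j<S$ contributes at least $S\omega(t_0)^2$ to $\Delta(J)$. Omitting variable $S$ when $\theta=1$ contributes at least $(N-S+1)\omega(t_0)^2$. These contributions come from disjoint sets of rows. Thus (a) holds with $c=r\omega(t_0)^2/2$ for large $S$.

For (b), let every $\Xi_i$ be the point mass at zero, and draw $\bv$ uniformly from $[t_0/\delta,\,t_0/\delta+V]^{S-1}$. We compare the resulting distributions of the responses for $\theta=0$ and $\theta=1$.

Condition on which rows are contaminated, and let $I$ be the set of uncontaminated rows among the first $N$. Its size is binomial with mean at most $(1-r^2)(S-1)$, so $\prob(|I|\ge S)\le1/8$ for large $S$. If $|I|\le S-1$, choose $\bv_I$ such that $\bm W\bv_I+\bm w$ vanishes on $I$.

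Under $\theta=1$, replace $\bv$ by $\bv+\bv_I$. The resulting change in total variation tends to zero as $V\to\infty$. The parameters $(\bv+\bv_I,1)$ and $(\bv,0)$ give the same means on $I$, and their means on the appended rows differ by at most $\delta\|\bv_I\|_\infty$. The distance between their response distributions therefore tends to zero as $\delta\to0$, uniformly in $\bv$.

There are finitely many sets $I$. Hence, for small $\delta$ and large $V$, the two unconditional distributions are within total variation distance $1/4$. The two average error probabilities of any selector then sum to at least $3/4$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $t_n=\sqrt{2\log(1/p_n)}$, which diverges. In case (G), we have $b_\star=\sigma d_r/(\Lambda_St_n)$ and $\sqrt\mu\le\Lambda_k\le1/\sqrt\mu$. Moreover,
\begin{equation}
\Lambda_k\le\Lambda_{k'}\le\Lambda_k\bigl(1+\mu^{-1}\sqrt{1-k'/k}\bigr)\qquad(1\le k'\le k).\label{eq:stable}
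\end{equation}
To see the second inequality, take a minimizer $\bu$ for $\Lambda_k$ and keep its $k'$ elements of largest absolute value. The discarded part has squared $L^2$-norm at most $(1-k'/k)\|\bu\|_2^2\le(1-k'/k)\Lambda_k^2/\mu$, and the triangle inequality for $\|\cdot\|_\Sigma$ applies.

The next lemma is the main step of the lower bound. Its proof combines repeated truncation, as used for Kashin representations in \cite{lv}, with a greedy choice of normal columns, as used for sparse regression codes in \cite{vst}.

\begin{lemma}
\label{lem:flat}
In case (G), with probability tending to one, there exists $\bu$ with $\|\bu\|_0\le S$, $\|\bu\|_\infty\ge1$, and $\|\bX\bu\|_\infty\le(1+\eta)\Lambda_St_n$.
\end{lemma}

\begin{proof}
\emph{(Parameters.)} Put $\delta=p_n^{\eta/4}$ and $M=\lceil\log\log n/\log(1/\delta)\rceil$. For $1\le m\le M$, define $k_m$ and $a_m>0$ by
\[
k_m=\lceil2^{-m}\delta S\rceil,\qquad\exp(-a_m^2/2)=4^{-m}\delta^4p_n .
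\]
Then $a_1^2=(1+\eta)t_n^2+2\log4$ and $a_m\le\sqrt m\,a_1$.

For large $n$, we have $M\le1+\log\log n$. If $S\le n^{(1-l)/2}$, then $p_n\le n^{-(1-l)/2}$, and in fact $M=1$. Therefore $M=o(S)$ in all cases, and $S'=S-\sum_mk_m$ satisfies $S'/S\to1$. By Eq.~\eqref{eq:stable}, $\Lambda_{S'}/\Lambda_S\to1$.

Let $\bu_0$ be a non-random minimizer for $\Lambda_{S'}$. Then $\bv_0=\bX\bu_0/\Lambda_{S'}$ is a standard normal vector. Choose disjoint index sets $B_1,\ldots,B_M$ outside $\supp\bu_0$, each of size $\lfloor(P-S)/M\rfloor$.

On an enlarged probability space, write $\bX=\bX'+\sqrt\mu\,\bm Z$. Here $\bX'$ has independent $\N(\bm0,\bm\Sigma-\mu\bm I)$ rows, and $\bm Z$ is independent of $\bX'$, with independent standard normal columns $\bm z_j$. Let $\mathcal F_m$ be generated by $\bX'$ and the $\bm z_j$ with $j\in\supp\bu_0\cup B_1\cup\cdots\cup B_m$.

\medskip\noindent\emph{(Construction.)} Suppose that an $\mathcal F_{m-1}$-measurable vector $\bv_{m-1}$ has been defined. Write $\bv_{m-1}=\bm c_m+\bm y_m$, where $\bm c_m$ is obtained by clipping each element to $[-a_m,a_m]$. Put $\bm g_m=\bm y_m/\|\bm y_m\|_2$, or take a fixed unit vector if $\bm y_m=\bm0$.

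Let $I_m$ consist of the $k_m$ indices $j\in B_m$ with the largest values of $\bm g_m^\top\bm z_j$. Let $R_m$ be the sum of these values, which is non-zero almost surely. With $\bm1_m=\sum_{j\in I_m}\be_j$, define
\[
\bv_m=-\sqrt{\frac\mu{k_m}}\bigl(\bX\bm1_m-\sqrt\mu R_m\bm g_m\bigr),\quad
\bu_m=-\frac{\|\bm y_m\|_2}{\sqrt\mu R_m}\bm1_m,\quad
\theta_m=\frac{\sqrt{k_m}\,\|\bm y_m\|_2}{\mu R_m}.
\]
Then $\bv_{m-1}+\bX\bu_m=\bm c_m+\theta_m\bv_m$. Put $\pi_0=1$, $\pi_m=\theta_1\cdots\theta_m$, and
\[
\bu=\bu_0+\Lambda_{S'}\sum_{m=1}^M\pi_{m-1}\bu_m .
\]
The supports are disjoint, so $\|\bu\|_0\le S$ and $\|\bu\|_\infty\ge1$. Telescoping gives
\begin{equation}
\frac{\bX\bu}{\Lambda_{S'}}=\sum_{m=1}^M\pi_{m-1}\bm c_m+\pi_M\bv_M.\label{eq:tele}
\end{equation}

\noindent\emph{(Probability bounds.)} Given $\mathcal F_{m-1}$, the variables $\bm g_m^\top\bm z_j$ with $j\in B_m$ are independent standard normal. They are also independent of the projections $(\bm I-\bm g_m\bm g_m^\top)\bm z_j$. In particular, $I_m$ is uniformly distributed and independent of $\mathcal F_{m-1}$. Consider the decomposition
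\[
\bX\bm1_m-\sqrt\mu R_m\bm g_m=\bX'\bm1_m+\sqrt\mu\,(\bm I-\bm g_m\bm g_m^\top)\bm Z\bm1_m .
\]
Given $\mathcal F_{m-1}$ and $I_m$, each element of the second term is centered normal with variance at most $\mu k_m$. Given $I_m$ alone, each element of the first term is centered normal with variance at most $(\mu^{-1}-\mu)k_m$. Taking expectations in this order shows that
\[
\ave\exp(\lambda v_{m,i})\le e^{\lambda^2/2}\qquad(\lambda\in\R).
\]
Hence $\prob(|v_{m,i}|>z)\le2e^{-z^2/2}$ for all $m\ge0$ and $z>0$, and
\[
\ave\|\bm y_m\|_2^2\le n\int_0^\infty4z\,e^{-(a_m+z)^2/2}\,dz\le4ne^{-a_m^2/2}=4^{1-m}\delta^4S\log P .
\]
By Markov's inequality, with probability at least $1-4\delta$,
\[
\|\bm y_m\|_2^2\le2^{-m}\delta^3S\log P\le\delta^2k_m\log P\qquad\text{for all }m.
\]
Also, $\|\bv_M\|_\infty\le2\sqrt{\log n}$ with probability at least $1-2/n$.

The number of $j\in B_m$ with $\bm g_m^\top\bm z_j\ge\sqrt{(\log P)/2}$ is binomial with mean $P^{3/4+o(1)}$, while $k_m\le n\le\sqrt P$. Chebyshev's inequality shows that $R_m\ge k_m\sqrt{(\log P)/2}$ for all $m$, except with probability $MP^{-3/4+o(1)}$.

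\medskip\noindent\emph{(Conclusion.)} On these events, $0\le\theta_m\le\sqrt2\,\delta/\mu\le\sqrt\delta$ for large $n$. Thus $\pi_M\le\delta^{M/2}\le(\log n)^{-1/2}$, and Eq.~\eqref{eq:tele} yields
\[
\frac{\|\bX\bu\|_\infty}{\Lambda_{S'}}\le a_1\sum_{m\ge1}\sqrt m\,\delta^{(m-1)/2}+2=\bigl\{\sqrt{1+\eta}+o(1)\bigr\}t_n .
\]
The lemma follows from $\Lambda_{S'}/\Lambda_S\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Put $z=(1+\eta/3)\sigma d_r$ and $c=(1+\eta/2)/(1+\eta)<1$. Take any $\bs\in\mathcal B(S,b)$, any $J\ne\Js$ with $|J|\le s$, and any $\bb\in\R^J$. Put $k=|\Js\setminus J|\ge1$. The vector $\bu=\bb-\bs$ has at most $S+k\le2S$ non-zero elements, and at least $k$ of them have absolute value at least $b$.

Let $Q$ be the distribution of a row, and let $F_{\bu}=\{\bx:|\bx^\top\bu|\ge z\}$. We claim that $Q(F_{\bu})\ge q_n$ for all such $\bu$, for a sequence with $q_n/p_n\to\infty$.

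In case (G), if $k\ge\mu^{-2}$, then $\|\bu\|_\Sigma\ge b\sqrt{\mu k}\ge b\Lambda_S$. Otherwise, $\|\bu\|_\Sigma\ge b\Lambda_{S+k}=b\Lambda_S\{1-o(1)\}$ by Eq.~\eqref{eq:stable}. Hence $z/\|\bu\|_\Sigma\le ct_n$ for large $n$, uniformly in $\bu$. We may take
\[
q_n=2\{1-\Phi(ct_n)\}=p_n^{\,c^2+o(1)}.
\]
In case (B), choose $j$ with $|u_j|\ge b$. The sum $\sum_{j'\ne j}x_{j'}u_{j'}$ is symmetric and independent of $x_j$. Since $z/b\le cK$, we may take the positive constant $q_n=\frac12\prob(|x|\ge cK)$. This proves the claim.

By Lemma~\ref{lem:count}, the class $\{F_{\bu}:\|\bu\|_0\le2S\}$ picks out at most $P^{2S}(8n+1)^{2S}\le P^{4S}$ subsets from $2n$ points. Apply Eq.~\eqref{eq:vc2} with deviation $\sqrt{q_n}/2$. Except with probability $4P^{4S}e^{-nq_n/16}\to0$, every set in the class with $Q(F_{\bu})\ge q_n$ contains at least $nq_n/2$ rows.

For such a design, $\Delta(J)\ge nq_n\omega(z)^2/2$ simultaneously for all the above $\bs$ and $J$. As $\omega(z)$ is a positive constant, this is of larger order than $np_n=S\log P$. The right-hand side of Eq.~\eqref{eq:sep} is at most $12SL\le36S\log P$. Theorem~\ref{thm:main} gives (a).

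(b) The classes $\mathcal B(S,b)$ are nested, so it suffices to take $b=(1-\eta)b_\star$. Let $\bu$ be as in Lemma~\ref{lem:flat} in case (G), and let $\bu=\be_1$ in case (B). In both cases $b\|\bX\bu\|_\infty\le\sigma d_r$, and hence $D(b\bu)=0$.

Choose $j$ with $|u_j|\ge1$. Let $\bb$ equal $b(1+\|\bu\|_\infty)$ on $\supp\bu\setminus\{j\}$ and zero elsewhere. Both $\bb$ and $\bb+b\bu$ belong to $\mathcal B(S,b)$, and their supports differ at $j$. By Proposition~\ref{prop:two}, they can generate the same distribution of the responses. Every selector therefore errs with probability at least $1/2$ at one of them.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
The pairs $(\bx_i,Y_i)$ are independent and identically distributed. Put $a=\alpha/(1+\alpha)<1$ and $\chi(y)=e^{-ay^2/2}$. Integrating over the normal error gives
\[
\frac1n\ave\,\ell(\bs+\sigma\bu)=c_1-\frac{c_2\,G(\bu)}{\sqrt{1+\alpha}},
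\]
where
\[
G(\bu)=\ave\bigl[(1-r)\chi(\bx^\top\bu)+r\chi(\bx^\top\bu-\sign x_j)\bigr].
\]
For $\bu\in\R^{\Js}$, the symmetric variable $\sign x_j$ is independent of $\bx^\top\bu$. We have $\chi(y)\le\chi(0)$ and
\[
\tfrac12\{\chi(y-1)+\chi(y+1)\}=\chi(1)e^{-ay^2/2}\cosh(ay)\le\chi(1),
\]
because $\cosh(ay)\le e^{a^2y^2/2}$. Thus $G(\bu)\le G(\bm0)$ on $\R^{\Js}$.

On the other hand, the derivative of $G(y\be_j)$ at $y=0$ is $ra\chi(1)\ave|x_j|>0$. Hence there are constants $y_0,c>0$ such that $\bb^+=\bs+\sigma y_0\be_j$ satisfies $\ave\,\ell(\bb^+)\le\ave\,\ell(\bs)-cn$.

The function $\exp\{-\alpha(Y-\bx^\top\bb)^2/(2\sigma^2)\}$ is a probability mixture, over $h>0$, of the indicators of $\{|Y-\bx^\top\bb|<h\}$. For $\bb\in\R^{\Js}$, these sets pick out at most $(8n+1)^{s+1}=e^{o(n)}$ subsets from $2n$ points, by Lemma~\ref{lem:count}. Eq.~\eqref{eq:vc1} therefore gives
\[
\sup_{\bb\in\R^{\Js}}|\ell(\bb)-\ave\,\ell(\bb)|=o_P(n).
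\]
Using also the law of large numbers at $\bb^+$, we obtain
\begin{align*}
\ell(\hat\bb(\Js))&\ge\ave\,\ell(\bs)-o_P(n),\\
\ell(\hat\bb(J^+))&\le\ell(\bb^+)+\mathrm{pen}(\bb^+)\le\ave\,\ell(\bs)-cn+o_P(n).
\end{align*}
Consequently, $\mathcal C(J^+)-\mathcal C(\Js)\le-2cn+o_P(n)$.
\end{proof}

\end{document}
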